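# Leaktight Games with a Noisy Sensor: Lower Bounds for Maxmin Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kelmendi and Gimbert proved that, in a leaktight stochastic game, one can decide whether a blind deterministic maximizer has maxmin value 1 against a perfectly informed minimizer. We keep their games and their leaktight hypothesis, but the minimizer now observes the state through a noisy sensor. We prove three lower bounds. No algorithm separates the games of value at least $1-\epsilon$ from those of value at most $\epsilon$. If each observation is lost with an arbitrarily small fixed probability, approaching value 1 may require words whose length is a tower of exponentials. Deciding value 1 is EXPSPACE-hard. All three hold even if the minimizer has an action to resign. For leaktight games with such an action we also prove that, with any sensor, value 1 is decidable in exponential space and a tower of linear height suffices.

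## 1 Introduction

The value 1 problem for probabilistic automata is undecidable [GO10], and their value cannot be approximated [CL89]. Both proofs repeat an experiment in which two very unlikely outcomes compete. Leaktight automata [FGO12] exclude this pattern and have a PSPACE-complete value 1 problem.

Kelmendi and Gimbert [KG16] carried the decidability result over to half-blind games, where the maximizer chooses a word and a perfectly informed minimizer replies to it. For leaktight games, their belief monoid decides whether the maxmin value is 1. When it is, the estimates in their soundness proof give words with error $\epsilon$ and length polynomial in $\log(1/\epsilon)$. We ask how much of this survives if the minimizer is only partially informed.

**Our results.** We equip the minimizer with a *sensor*, which draws a random signal from the current state. The game, and hence its leaktightness, is unchanged.

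- The maxmin value of leaktight games with a sensor cannot be approximated (Theorem 1).
- With a sensor that only loses observations, at any rate $0<\eta\le 1/2$, the length of near-optimal words in games of value 1 can be a tower whose height is linear in the number of maximizer states (Theorem 2).
- Value 1 is EXPSPACE-hard for such sensors, and for a blind minimizer (Theorem 3).

The first two results come from learning. A minimizer who watches a hidden bit for a long time has a very small chance of guessing it wrongly. She may also collect very small amounts of information about a secret. These quantities can compete like two leaks, although neither appears in the monoids of the game.

All our examples allow the minimizer to resign. For leaktight games with resignation we show that the last two bounds are essentially tight, and that value 1 is decidable for every sensor (Theorem 4). In this class, therefore, the threshold 1 is decidable, while every threshold strictly between 0 and 1 is undecidable even with a gap. We do not know whether Theorem 4 holds for all leaktight games.

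**Comparison with previous work.** Deterministic strategies under partial observation are studied in [CD14, CLS15]. The decidability results there concern positive and almost-sure winning. For hidden stochastic games with a Doeblin condition, the uniform value can be approximated although the exact problem is undecidable [CLSZ26]. Theorem 1 shows that leaktightness gives no such approximation once there is a sensor. Unlike the reductions of [CL89, GO10], it uses no leak.

Several tools are borrowed. The encoding of Post's correspondence problem by probabilities goes back to [Ber75]. A guess that is safe only after a revealing signal is used in [BFG+24]. Theorem 3 is a standard tiling reduction, in the spirit of the lower bound for conformant planning [HJ99]. The class of Theorem 4 resembles the simple automata of [CT12], and its monoid, completeness proof and height bound follow [Sim94, Kir05, FGO12, KG16]. The soundness proof needs a new argument, because strategies that use a sensor are not described by the Markov monoid.

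**Outline of the paper.** Section 2 defines the model and Section 3 collects what we need about leaks. Section 4 proves the lower bounds. Section 5 presents the algorithm, and Section 6 proves it correct.

## 2 Games with Sensors and the Maxmin Reachability Problem

A game is a tuple $G=(S_1,S_2,A_1,A_2,p,F)$ with $F\subseteq S_1$ and an initial state $s_0\in S_1$. In a *round* from $s\in S_1$, the maximizer plays a letter $a\in A_1$ and a state $t\in S_2$ is drawn from $p(s,a)$. The minimizer then plays an action $b\in A_2$, and the next state of $S_1$ is drawn from $p(t,b)$. All sets are finite, and we write $n=|S_1|$.

The game has *resignation* if there is a state $f\in F$ such that every round from $f$ ends in $f$, and some action leads from every state of $S_2$ to $f$ with probability 1.

### 2.1 Sensors

A *sensor* is a map $\kappa:S_2\to\Delta(O)$, where $O$ is a finite set of signals. Before acting in $t$, the minimizer receives a signal drawn from $\kappa(t)$. The *$\eta$-lossy* sensor reports $t$ with probability $1-\eta$ and a blank otherwise. We write $\nu$ for the least nonzero probability in $p$ and $\kappa$. Inputs to algorithms have rational probabilities.

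A *sensor strategy* is a map $\sigma:O^+\to A_2$. For $w\in A_1^*$, let $\mathbb P_s^{w,\sigma}$ be the distribution of the last state when the play starts in $s$. Put
$$
\mathrm{err}(w)=\max_\sigma \mathbb P_{s_0}^{w,\sigma}(S_1\setminus F),
\qquad
\underline{val}=1-\inf_w \mathrm{err}(w).
$$
The minimizer chooses $\sigma$ knowing $w$, so randomizing would not help her. The maxmin reachability problem asks whether $\underline{val}=1$. The 0-lossy sensor gives the problem of [KG16], and the 1-lossy sensor gives a blind minimizer.

### 2.2 Arenas and Positional Strategies

The *arena* of a word $w$ has layers $0,\frac12,1,\dots,|w|$. The integer layers are copies of $S_1$ and the others are copies of $S_2$. A vertex in an integer layer other than the last has one *move*, given by the next letter. A vertex in a half-integer layer has one move for each action. The *successors* of a move are the vertices it reaches with positive probability.

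A *play* of $\sigma$ is a path, together with signals, that has positive probability under $\sigma$. Fixing an initial part of the signals leaves a sensor strategy for the rest of the word, called a *residual* of $\sigma$.

A *positional* strategy $\tau$ selects one move at each vertex. These are the strategies $\Sigma_2^p$ of [KG16], and they use perfect information. We write $P^{w,\tau}$ for the resulting $S_1\times S_1$ stochastic matrix.

## 3 Leaks

For an idempotent Boolean matrix $E$, a state $t$ is *$E$-recurrent* if $E(t,t')$ implies $E(t',t)$ for all $t'$. The matrix $E^\#$ keeps the edges of $E$ that end in recurrent states.

The *extended Markov monoid* is the least set of pairs of Boolean matrices that contains $(B,B)$ for every support $B$ of a matrix $P^{w,\tau}$ with $|w|\le1$, and is closed under two operations: componentwise product, and $(E,\tilde E)\mapsto(E^\#,\tilde E)$ on idempotent pairs.

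**Definition 1.** A *leak* is an idempotent pair $(E,\tilde E)$ with $E$-recurrent states $r,r'$ such that $\tilde E(r,r')=1$ and $E(r,r')=0$. A game is *leaktight* if its extended Markov monoid has no leak.

This agrees with [KG16], since the extended Markov monoid is the union of the elements of their extended belief monoid. Adding resignation to a game never changes its value, but it may create a leak.

We use two published results.

**Fact 1** ([KG16, Theorem 2], after [Sim94]). *Let $M$ be a finite monoid with an operation $\#$ on idempotents such that $e^\#=e^\#e^\#=ee^\#=e^\#e=(e^\#)^\#$. Label each letter by an element of $M$. Every nonempty word is the sequence of leaves of an $M$-labelled tree whose height is bounded in terms of $|M|$, and whose inner nodes are of two kinds. A product node has at most three children and carries the product of their labels. An iteration node has at least four children, all with the same idempotent label $e$, and carries $e^\#$.*

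**Fact 2** ([KG16, Theorem 2 and Lemma 9], after [FGO12]). *For every leaktight game there is $\mu>0$ such that each $P^{w,\tau}$ has a pair $(U,\tilde U)$ in the extended Markov monoid with the following properties. The support of $P^{w,\tau}$ is $\tilde U$, and $P^{w,\tau}(s,t)\ge\mu$ whenever $U(s,t)=1$.*

The next lemma will show that our examples are leaktight.

**Lemma 1.** *Suppose the states of $S_1$ have ranks that cannot increase in a round. Suppose also that, for some $c>0$, whenever $(w,\tau)$ surely preserves the rank of $s$, all nonzero entries in row $s$ of $P^{w,\tau}$ are at least $c$. Then the game is leaktight.*

*Proof.* Under a positional strategy, the rank drops with probability either 0 or at least $c\nu^2$. To see this, apply the hypothesis just before the first round in which a drop is possible.

For each pair $(U,\tilde U)$ in the monoid there is a sequence of matrices $P^{w_j,\tau_j}$ with support $\tilde U$ whose limit has support $U$. This is clear for generators and products. For iteration, if $P$ has idempotent support $E$, then its powers converge to a matrix with support $E^\#$, and a diagonal sequence of powers works.

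Take such a sequence for an idempotent pair $(E,\tilde E)$, and let $r$ be $E$-recurrent. The $E$-successors of $r$ have the same rank as $r$. So the probability of a drop from $r$ tends to 0, and is therefore eventually 0. The hypothesis now shows that $E$ and $\tilde E$ have the same row $r$. ∎

The upper bounds use leaktightness and resignation only through the following lemma.

**Lemma 2.** *Let the game be leaktight with resignation. Suppose that $P^{w_j,\tau_j}\to P$, and let $C$ be a recurrence class of $P$. Let $x_j$ be a vertex in an integer layer of the arena of $w_j$, and let $q_j$ be the largest probability with which $\tau_j$ visits $x_j$ from a state of $C$. If all $q_j$ are positive, they do not tend to 0.*

*Proof.* Suppose they do. Then $f\notin C$, and for large $j$ the vertex $x_j$ is not in layer 0. Let $y_j$ precede $x_j$ on a path of $\tau_j$ from $C$. From each state of $C$, the vertex $y_j$ is visited with probability at most $q_j/\nu$.

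Change $\tau_j$ so that it resigns at $y_j$. The rows in $C$ keep their limits, and $f$ becomes reachable from $C$. Along a subsequence, Fact 2 gives the same pair $(U,\tilde U)$ for all the new matrices. The set $C$ is closed under $U$, is strongly connected in $\tilde U$, and has a $\tilde U$-edge to $f$.

Let $(E,\tilde E)$ be an idempotent power of this pair, with exponent at least $n$. Then $C$ contains an $E$-recurrent state $r$, and $f$ is $E$-recurrent. We have $\tilde E(r,f)=1$ and $E(r,f)=0$, which is a leak. ∎

## 4 Lower Bounds

In every game of this section, $F=\{f\}$ and the minimizer may resign. The state $\bot$ is a non-final sink that can be left only by resigning. When applying Lemma 1, we give $f$ rank $-1$ and $\bot$ rank 0.

### 4.1 The Value Cannot Be Approximated

**Theorem 1.** *Fix $0<\epsilon<1/2$. No algorithm, given a leaktight game with resignation and a sensor, distinguishes $\underline{val}\ge1-\epsilon$ from $\underline{val}\le\epsilon$. This holds for games whose number of states depends only on $\epsilon$.*

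The maximizer will write candidate solutions to an instance of Post's correspondence problem. After each candidate, the minimizer must pass a test that she fails with tiny probability. A false candidate also gives her a little information about a secret, and she wins by naming the secret. We arrange that she learns the secret long before she is likely to fail a test. A true solution gives her no information and can be repeated at will.

**The encoding.** Let $g_0,g_1:\Sigma^*\to\{0,1\}^*$ be morphisms that map letters to words of length at most $\lambda$, where $\lambda\ge1$. It is undecidable whether $g_0(u)=g_1(u)$ for some nonempty $u$.

For binary words, set $\langle x\rangle=1/2$ if $x$ is empty, and
$$\langle xd\rangle=(\langle x\rangle+1+2d)/5\qquad(d\in\{0,1\}).$$
Words ending in 0 have values in $[\frac15,\frac25]$, and words ending in 1 have values in $[\frac35,\frac45]$. Hence the values of two distinct words with longest common suffix of length $\ell$ differ by at least $5^{-\ell}/10$. In particular,
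$$
g_0(u)\ne g_1(u)\ \Longrightarrow\ |\langle g_1(u)\rangle-\langle g_0(u)\rangle|\ge 10^{-\lambda|u|}. \tag{1}
$$
To *feed* a digit $d$ to a bit $z$ is to replace $z$ by a bit that equals 1 with probability $(z+1+2d)/5$. Feeding a word $x$ to a uniform bit gives a bit of mean $\langle x\rangle$.

**The game.** Put $N=\lceil2/\epsilon\rceil$ and $\eta=100^{-\lambda}/(4N^5)$. The set $S_1$ consists of $s_0,f,\bot$ and the tuples
$$(k,j,c,z)\in\{1,\dots,N\}^2\times\{0,1\}^2 .$$
We call $k$ the *secret*. The state $s_0$ behaves as a uniformly random tuple. Each $a\in\Sigma$ gives two letters, an ordinary one and a *closing* one. A round from a tuple has three steps.

1. The word $g_1(a)$ is fed to $z$ if $j=k$, and $g_0(a)$ is fed to $z$ otherwise. The resulting state of $S_2$ records the tuple and whether the letter was closing.
2. The sensor reports $c$ with probability $1-\eta$. If the letter was closing, it also reports $(j,z)$.
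3. Unless she resigns, the minimizer names a secret or guesses $c$. Naming $k$ leads to $\bot$, and naming another value leads to $f$. After an ordinary letter, a guess has no effect. After a closing letter, a wrong guess leads to $f$, and a correct guess redraws $(j,c,z)$ uniformly.

*Proof of Theorem 1.* Give the tuples rank 1 and $s_0$ rank 2. Start from a tuple and suppose that the rank is surely preserved. Then $k$ is fixed and $(j,c)$ is fixed or uniform. Given these, $z$ is fixed or has mean in $[\frac15,\frac45]$. So all nonzero probabilities are at least $1/(10N)$, and the game is leaktight by Lemma 1.

A *phase* is a sequence of ordinary letters followed by a closing letter. It is convenient to draw the bits and signals of all phases in advance, including phases that the play does not reach.

Suppose that $u$ is a solution, and let the maximizer play $m$ phases that spell $u$. The final bit $z$ of a phase has the same mean whether or not $j=k$. So the secret is independent of all the signals and test bits, and the minimizer reaches $\bot$ with probability at most $1/N$. In each phase, with probability $\eta^{|u|}$, she never sees $c$. She therefore remains among the tuples with probability at most $(1-\eta^{|u|}/2)^m$. Letting $m$ grow gives $\underline{val}\ge1-1/N$.

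Suppose that there is no solution. Take any word, and let $u_1,\dots,u_m$ be its complete phases. Put $\Delta_i=10^{-\lambda|u_i|}$. Let $I$ be the first index, if there is one, such that
$$V:=\sum_{i\le I}\Delta_i^2\ge4N^4 .$$
Before phase $I$, or throughout if $I$ does not exist, the minimizer guesses $c$ correctly whenever she has seen it. Since $\eta^{|u_i|}\le\Delta_i^2/(4N^5)$, she fails one of these tests with probability at most $1/N$. If $I$ does not exist, this bounds the probability of reaching $f$.

Otherwise, let $(j_i,z_i)$ be the pair reported in phase $i$, and let $\xi_i$ be the sign of $\langle g_1(u_i)\rangle-\langle g_0(u_i)\rangle$. At the end of phase $I$ she names a value $k'$ that maximizes
$$
X_{k'}=\sum_{i\le I}\xi_i\,\Delta_i\,\mathbf 1[j_i=k']\,\bigl(z_i-\langle g_0(u_i)\rangle\bigr).
$$
Given the secret $k$, the summands are independent and the variance is at most $V$. The mean is 0 for $k'\neq k$, and by (1) it is at least $V/N$ for $k'=k$. By Chebyshev's inequality, the probability that some $X_{k'}$ deviates from its mean by $V/(2N)$ or more is at most $4N^3/V\le1/N$. Outside this event she names $k$. Hence $\underline{val}\le2/N\le\epsilon$. ∎

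These games have value 0 against a perfectly informed minimizer and $1-1/N$ against a blind one, whatever the morphisms. The difficulty comes entirely from the sensor.

### 4.2 The Length of Near-Optimal Words

Let $\mathrm{tow}_0(x)=x$ and $\mathrm{tow}_{i+1}(x)=2^{\mathrm{tow}_i(x)}$.

**Theorem 2.** *For every $h\ge1$ there is a leaktight game with resignation and $n=2h+2$ that has the following properties for every $\eta$-lossy sensor with $0<\eta\le1/2$. Its value is 1, and for every $k\ge0$, each word with error at most $2^{-h-k}$ has length at least $\mathrm{tow}_{h-1}(k+2)$.*

The states of $S_1$ are $f$, $\bot$ and the pairs $(i,c)$, with a *level* $1\le i\le h$ and a bit $c$. The initial state is $(h,0)$ and the letters are $a_1,\dots,a_h$. We take $S_2=S_1\times A_1$, so the first half of a round only records the letter.

Besides resigning, the minimizer has the actions $0$, $1$ and *down*. From $(i,c)$, the letter $a_j$ acts as follows.

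- If $j<i$, the state is unchanged.
- If $j>i$, the game moves to $\bot$.
- If $j=i$ and the action is $c$, the game stays on level $i$ with a fresh uniform bit.
- If $j=i$ and the action is $1-c$ or *down*, the game moves to $(i-1,0)$, where $(0,0)$ means $f$.

Between two letters $a_i$, the maximizer must take the time to clear the lower levels. That same time lets the minimizer learn the bit on level $i$.

*Proof of Theorem 2.* Use levels as ranks. While the level is surely preserved, the bit is fixed or uniform. So the game is leaktight by Lemma 1.

Let $w_0$ be empty and $w_i=(a_iw_{i-1})^{m_i}$. Let $\epsilon_i$ be the error of $w_i$ from $(i,0)$, so that $\epsilon_0=0$. At each $a_i$ after the first, a play on level $i$ leaves that level with probability at least $\eta^{|w_{i-1}|+1}/2$. Every descent is followed by $w_{i-1}$. Thus
$$
\epsilon_i\le\epsilon_{i-1}+\bigl(1-\eta^{|w_{i-1}|+1}/2\bigr)^{m_i-1}. \tag{2}
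$$
Choosing $m_1,\dots,m_h$ in turn shows that the value is 1.

Let $L_i$ be the least length of a word with error at most $2^{-i-k}$ from $(i,0)$. A shortest such word has no letter $a_j$ with $j>i$, since cutting it before the first such letter does not increase its error. Against $a_1^m$ with $m\ge1$, always guessing 0 keeps the game on level 1 with probability $2^{1-m}$. Hence $L_1\ge k+2$.

For $i\ge2$, write a shortest word as $u_0a_iu_1\cdots a_iu_m$, where no $u_j$ contains $a_i$. Put
$$b_j=\sum_{1\le l<j}\eta^{|u_l|+1}.$$
Let the minimizer guess correctly whenever she knows the bit. She is then on level $i$ just before the $j$-th letter $a_i$ with probability at least $1-b_j$, and at the end with probability at least $1-b_{m+1}$. The error is below $1/2$, so $b_{m+1}>1/2$.

Let $J$ be the least index with $b_{J+1}>1/2$, and let $1\le j\le J$. She may play *down* at the $j$-th letter $a_i$, reply optimally to $u_j$, and never resign afterwards. A play that descends there and is not in $f$ after $u_j$ never reaches $f$. As $b_j\le1/2$, the error of $u_j$ from $(i-1,0)$ is at most $2\cdot2^{-i-k}$. So $|u_j|\ge L_{i-1}$.

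It follows that $1/2<b_{J+1}\le J\,2^{-L_{i-1}-1}$, and therefore $L_i\ge J>2^{L_{i-1}}$. ∎

With $\eta=1$, inequality (2) shows that length $O(\log^h(1/\epsilon))$ suffices for error $\epsilon$ against a blind minimizer in the same game.

### 4.3 Exponential Space

**Theorem 3.** *For every rational $0<\eta\le1$, maxmin reachability is EXPSPACE-hard for leaktight games with resignation and the $\eta$-lossy sensor.*

*Proof.* We reduce from exponential corridor tiling [vEB97]. The input consists of tiles, horizontal and vertical constraints, a first and a last tile, and a number $d$ in unary. It is EXPSPACE-hard to decide whether there is a tiling with $2^d$ columns and some number of rows.

Encode a tiling row by row, writing each cell as its $d$-bit column number followed by its tile. A nondeterministic automaton of polynomial size accepts the words that are malformed, have wrong column numbers, or violate a condition other than the vertical constraints.

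We build complete deterministic automata $\mathcal D_1,\dots,\mathcal D_d$ of polynomial size that read a word together with a sequence of actions. They accept the empty word. Otherwise, the first action selects one of two modes.

- In the first mode, the actions describe a run of the nondeterministic automaton. Each $\mathcal D_i$ checks that this run is accepting.
- In the second mode, the actions mark two cells. The automaton $\mathcal D_i$ checks that they lie in consecutive rows, that their tiles are vertically incompatible, and that their column numbers have the same $i$-th bit.

A word fails to encode a tiling exactly when some sequence of actions makes all the $\mathcal D_i$ accept.

Let $S_1$ consist of $s_0$, $f$ and the states of these automata, and let $S_2=S_1\times A_1$. From $s_0$, the game chooses $i$ uniformly and simulates $\mathcal D_i$. An additional letter $\diamond$ leads to $s_0$ if the automaton accepts, and to $f$ otherwise. Give rank 1 to all states except $f$. While a positional strategy surely avoids $f$, all probabilities are multiples of $1/d$. So Lemma 1 applies.

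If there is no tiling, the minimizer avoids $f$ against every word, without using her signals. If $x$ encodes a tiling, consider $(x\diamond)^m$. During each copy of $x\diamond$, all signals are blank with probability $\eta^{|x|+1}$. Her actions then do not depend on $i$, and $f$ is reached with probability at least $1/d$. So the value is 1. ∎

## 5 The Knowledge Monoid Algorithm

The rest of the paper shows that, in the class of our examples, the lower bounds cannot be substantially improved.

**Theorem 4.** *For leaktight games with resignation and arbitrary sensors, maxmin reachability is in EXPSPACE. The answer depends only on the supports of $p$ and $\kappa$. If the value is 1, error $\epsilon$ is achieved by a word of length $\mathrm{tow}_{n-1}(O(1/\epsilon))$, where the constant depends on the game and the sensor.*

### 5.1 The Knowledge Monoid

The *knowledge* of the minimizer is the set of states of $S_1$ that are compatible with a given initial set and with the letters, signals and actions so far. A *family* is a set of nonempty subsets of $S_1$.

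For a family $\mathcal K$, let $\varphi_w(\mathcal K)$ be the family of initial sets from which some sensor strategy ensures that her knowledge after $w$ belongs to $\mathcal K$. These maps are monotone, and $\varphi_{uv}=\varphi_u\circ\varphi_v$.

A *profile* is a pair $(R,\varphi)$ of a relation on $S_1$ and a monotone map on families. Profiles are multiplied by composing both components. The profile of a letter $a$ is $(R_a,\varphi_a)$, where $R_a(s,t)$ holds if the arena of $a$ has a path from $s$ to $t$.

**Definition 2.** Let $(R,\varphi)$ be idempotent. A state $r$ is *sustainable* if there is a family $\mathcal K$ of subsets of $\{z\mid R(z,r)\}$ such that $\{r\}\in\mathcal K\subseteq\varphi(\mathcal K)$. The *iteration* of $(R,\varphi)$ is $(R^\#,\varphi)$, where
$$R^\#(s,t)\iff R(s,r)\text{ and }R(r,t)\text{ for some sustainable }r .$$

To test whether $r$ is sustainable, let $\mathcal K_0^r$ consist of all nonempty subsets of $\{z\mid R(z,r)\}$, and put
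$$\mathcal K^r_{i+1}=\mathcal K^r_0\cap\varphi(\mathcal K^r_i). \tag{3}$$
This chain decreases, so $r$ is sustainable exactly when $\{r\}\in\mathcal K^r_{2^n}$.

A sustainable state $r$ satisfies $R(r,r)$, and has the same predecessors and successors in $R^\#$ as in $R$. The identities required by Fact 1 follow.

**Definition 3.** The *knowledge monoid* is generated from the unit and the profiles of letters by product and iteration. An element $(R,\varphi)$ is a *witness* if $R(s_0,t)$ implies $t\in F$.

### 5.2 Finding a Witness

Each element is the value of an expression built from letters by product and iteration. The *height* of an expression is its depth of nested iterations.

**Lemma 3.** *Every element has an expression of height at most $n$. The existence of a witness is decidable in exponential space.*

*Proof.* For an idempotent relation $R$, let $\mathrm{cl}(R)$ be the number of classes of mutually related states in $\{z\mid R(z,z)\}$. Every pair in $R$ factors through one of these classes. The classes of $R^\#$ are those classes of $R$ that contain a sustainable state. Hence $R^\#\ne R$ implies $\mathrm{cl}(R^\#)<\mathrm{cl}(R)$.

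If $E=ARB$ and $R$ are both idempotent, then $\mathrm{cl}(E)\le\mathrm{cl}(R)$. Indeed, each loop of $E$ factors through a class of $R$, and two loops through the same class lie in one class of $E$. So once all iterations with $R^\#=R$ are removed from an expression, its height is at most $n$.

A map $\varphi$ is too large to store, so we evaluate it only where needed. Given $h$ and a list of families, a nondeterministic procedure returns $R$ and the images of these families under $\varphi$, for some element $(R,\varphi)$ of the monoid. Every element of height at most $h$ will be obtainable.

The procedure guesses a product from right to left, updating the relation and the list. Letters are handled directly. If $h>0$, it may also use an iterated factor, as follows.

1. Guess an idempotent relation $R'$. Guess an image for each family in the current list, and for each family in the $n$ chains (3) determined by $R'$ and these guesses.
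2. Call the procedure with $h-1$ on all these families and their guessed images.
3. Check that the returned element $(R'',\psi)$ has $R''=R'$, and that $\psi(\mathcal K)=\mathcal K'=\psi(\mathcal K')$ whenever $\mathcal K'$ was guessed as the image of $\mathcal K$.

If the checks succeed, the idempotent power of $(R',\psi)$ agrees with the guesses. They therefore give the relation of its iteration and the next list. Conversely, correct guesses for an idempotent element pass the checks.

A recursive call turns a list of length $\ell$ into one of length at most $2(\ell+n2^n)$. The depth is at most $n$, and a family takes $2^n$ bits. Savitch's theorem completes the proof. ∎

## 6 Correctness of the Knowledge Monoid Algorithm

Theorem 4 follows from Lemma 3 and the two theorems of this section.

### 6.1 Soundness

**Theorem 5 (Soundness).** *If the game is leaktight with resignation and its knowledge monoid has a witness, then for every $\epsilon>0$ some word of length $\mathrm{tow}_{n-1}(O(1/\epsilon))$ has error at most $\epsilon$.*

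If the unit is a witness, the empty word wins. Otherwise, fix an expression for a witness that has height $d\le n$ and does not use the unit. Fix $0<\epsilon<1$ and put
$$D=4^n2^{2^n},\qquad \theta=\frac{2^{-d}}{2n},\qquad k=\frac{2D}{\theta}.$$

We *realize* each subexpression by a word. A letter realizes itself, and a product is realized by concatenation. If $u$ realizes $e$, then $e^\#$ is realized by $u^m$, where
$$
m=\left\lceil\frac{4k}{\theta\epsilon q}\right\rceil,\qquad q=\nu^{3k|u|}. \tag{4}
$$
A round involves three random draws. So under a sensor strategy, an event that is possible within $k$ copies of $u$ has probability at least $q$. Note also that if $u$ realizes an expression with value $(R,\varphi)$, then $\varphi=\varphi_u$.

Each occurrence of such a factor $u^m$ is a *loop*. Its *boundaries* are the $m+1$ layers that delimit the copies of $u$. A state is *fragile* for this loop if it is not sustainable for the value of $e$. A path *$\alpha$-lingers* in the loop if it is in one and the same fragile state at $\alpha m$ or more boundaries.

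**Lemma 4.** *Let $w$ realize a subexpression with value $(R,\varphi)$. If a path across the arena of $w$ goes from $s$ to $t$ and does not $\frac1{2n}$-linger in any loop, then $R(s,t)$.*

*Proof.* We use induction, and only iteration needs an argument. States at consecutive boundaries are related by the induction hypothesis. Some state occurs at $(m-1)/n\ge m/(2n)$ or more inner boundaries. That state is sustainable, and Definition 2 applies. ∎

**Lemma 5.** *Let $w$ realize a subexpression $e$ of height $h$. From any vertex in an integer layer, and under any sensor strategy, the play $2^h\theta$-lingers in some loop of $w$ with probability at most $C_e\epsilon$. The constant $C_e$ does not depend on $\epsilon$.*

These lemmas imply Theorem 5. Since $2^d\theta=1/(2n)$, the realization of the witness has error $O(\epsilon)$. By (4), realizations of height 1 have length $O(1/\epsilon)$, and each further level adds one exponential. It remains to rescale $\epsilon$.

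The difficulty in Lemma 5 is that a word with error about $\epsilon$ is repeated far more than $1/\epsilon$ times. We charge the errors to moves that risk leaving an end component. Such moves occur in a bounded expected number of repetitions. The main step is to show that a sensor strategy cannot linger without risking one of them.

#### 6.1.1 Safe Moves

Identify the first and last layers in the arena of a nonempty word $w$. This gives a finite Markov decision process, and we call one traversal of $w$ a *lap*.

An *end component* is a set of vertices, each with at least one move whose successors all lie in the set, that is strongly connected through such moves. The maximal end components (MECs) are disjoint. Each meets layer 0, so there are at most $n$ of them. A move is *safe* if its vertex and all its successors lie in one MEC.

**Lemma 6.** *There is a constant $C$, depending only on the game, such that for every $w$, every starting vertex and every strategy, the expected number of laps containing an unsafe move is at most $C$.*

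*Proof.* We first show that the expected time spent by a chain $P^{w,\tau}$ in its transient states has a uniform bound $C_0$. Otherwise, take a sequence of such matrices whose expected times tend to infinity, with a common support and a limit $P$. By Lemma 2, each recurrence class of $P$ is closed in that support, so it is a recurrence class of every matrix in the sequence. These classes are reached within $n$ steps with probability bounded away from 0, a contradiction.

Now start in layer 0. Let $Y$ count the unsafe moves played at vertices of MECs, plus the visits to vertices of layer 0 outside the MECs. Every lap with an unsafe move contributes to $Y$.

To maximize the expectation of $Y$ with perfect information, use the standard quotient [dA97]: collapse each MEC to one vertex, keep its unsafe moves, and allow the play to stop there. The quotient has no end component, so it has an optimal memoryless deterministic strategy. This lifts to an optimal positional strategy $\tau$ that plays an unsafe move at no more than one vertex of each MEC.

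Under $\tau$, a lap contributes at most $n+1$ to $Y$. A lap from a recurrent state of $P^{w,\tau}$ contributes nothing, because the vertices reachable from that state form an end component. Allowing for an initial partial lap, we may take $C=(n+1)C_0+1$. ∎

Suppose that $w=xvy$ with $v$ nonempty, and that a MEC $M$ has the same set of states $W$ at both ends of $v$. The part of $M$ over $v$ can then be repeated. This defines safe moves on every power of $v$, for plays that start in $W$.

**Lemma 7.** *In this situation, let $\tau$ be a positional strategy on $v^\ell$ that plays safe moves from $W$, and put $Q=P^{v^\ell,\tau}$. Every $r\in W$ with $Q(r,r)>0$ is recurrent for $Q$.*

*Proof.* Suppose that $r$ is transient. Then $Q^j(r,r)>0$ for all $j$, while $\delta_j:=\max_zQ^j(z,r)$ tends to 0.

Let $W_0$ be the set of states of $M$ in layer 0. For each $j$ we build a word and a positional strategy, treating the states $s\in W_0$ one after another. Choose a state reachable from $s$ at the end of the part already built. Since $M$ is strongly connected, a path of safe moves leads from that state to $r$ along some word $w^ix$. Append $w^ix\,v^{\ell j}\,y$. Use the moves of this path on $w^ix$, repeat $\tau$ on $v^{\ell j}$, and use safe moves at all other vertices of $M$.

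The resulting matrix keeps $W_0$ closed. At the end of the factor $v^{\ell j}$ appended for $s$, the state $r$ has positive probability from $s$, and probability at most $\delta_j$ from every state.

Pass to a convergent subsequence of these matrices. The limit has a recurrence class inside $W_0$. Taking $s$ in that class contradicts Lemma 2. ∎

#### 6.1.2 Lingering Requires Unsafe Moves

In the next two lemmas, $w$ realizes a subexpression, and safe moves are those defined by the MECs of $w$.

**Lemma 8.** *Let a sensor strategy start in a state $r$ at a boundary of a loop $u^m$ of $w$, and surely play safe moves until some later boundary. If one of its plays is in $r$ at more than $D$ boundaries of this stretch, then $r$ is not fragile.*

*Proof.* By induction, we may assume the lemma for the loops nested inside $u$. Let $(R,\varphi)$ be the value of the expression realized by $u$, and let $M$ be the MEC containing the starting vertex.

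*Step 1: a periodic play.* Compute knowledge from the initial set $\{r\}$. At each of the given visits to $r$, record:

- the set $W$ of states of $M$ at that boundary;
- the family $\mathcal K$ of all knowledge sets that the strategy can produce there;
- the knowledge $K$ along the given play.

There are at most $D$ such triples, so two visits have the same one. Let $v$ be the power of $u$ between them.

For each set in $\mathcal K$, choose a residual that is safe on $v$ from every state of that set and ends with knowledge in $\mathcal K$. For $K$, choose the residual along the given play. Chaining these residuals, starting with $K$, gives a sensor strategy $\sigma$ that is surely safe on $v^\omega$ from $r$. Repeating the given play between the two visits gives a periodic play $\gamma$ of $\sigma$, which is in $r$ at the start of every copy of $v$.

In the repeated part of $M$, let $L$ be the set of vertices from which a perfectly informed player can surely avoid the vertices of $\gamma$ forever, using safe moves. Let $T$ be the set of remaining vertices. Both sets are periodic, and $\gamma$ lies in $T$.

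Each vertex of $L$ has a safe move with all successors in $L$. From a vertex of $T$, every safe strategy meets $\gamma$ with positive probability. Applying this to a strategy that never leaves $L$, we see that each vertex of $T$ has a path of safe moves to $\gamma$ inside $T$.

*Step 2: forgetting when the vertex is certain.* Define a sensor strategy $\sigma'$ layer by layer. It stores a sequence of signals and acts as $\sigma$ would on that sequence. Whenever only one vertex of the current layer is reachable under $\sigma'$ from $r$, it replaces the whole stored sequence by the signals of $\gamma$ up to and including that layer.

By induction, $\gamma$ is a play of $\sigma'$, so any such unique vertex lies on $\gamma$. Each pair of a vertex and a stored sequence that is possible under $\sigma'$ is then possible under $\sigma$. Hence $\sigma'$ is surely safe.

*Step 3: $\sigma'$ stays in $T$.* Suppose not. Take an earliest reachable vertex $x$ at which $\sigma'$ can play a move with a successor in $L$. Consider the last layer, up to and including that of $x$, with a unique reachable vertex $y$. The strategy $\sigma'$ plays only one move at $y$. We claim that two disjoint paths of safe moves start from successors of this move, one staying in $T$ until it meets $\gamma$, and the other staying in $T$ until it enters $L$.

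If $x=y$, the successor on $\gamma$ and the successor in $L$ already give these paths.

Otherwise, consider the graph of transitions used by $\sigma'$, from the layer after $y$ to the layer of $x$. It lies in $T$. Each of its layers has at least two vertices, and each vertex lies on a path between its first and last layers. So no single vertex separates those layers, and Menger's theorem gives two disjoint paths between them.

We may assume that one of them ends in $x$. If not, follow a path backwards from $x$ until it first meets one of the two, and reroute that one. If it meets neither, use it in place of one of them. Now extend the path ending in $x$ into $L$, and extend the other inside $T$ to $\gamma$. This proves the claim.

Define a positional strategy that follows $\gamma$ through its move at $y$, uses the moves of the two paths, and then continues along $\gamma$ to the end of a period. Let it stay in $L$ from vertices of $L$, and play safe moves elsewhere. For its matrix $Q$ we have $Q(r,r)>0$. Also, $r$ has an edge into the set of states of $L$ at the start of a period. That set is closed under $Q$ and does not contain $r$. This contradicts Lemma 7.

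*Step 4: $r$ is sustainable.* Let $\mathcal K'$ be the family of all knowledge sets produced by $\sigma'$ from $\{r\}$ at boundaries between copies of $u$, including the first. Then $\{r\}\in\mathcal K'\subseteq\varphi(\mathcal K')$.

Let $z$ belong to one of these sets. By Step 3, some play of $\sigma'$ continues from $z$ to a vertex of $\gamma$. Following $\gamma$ from there gives a path from $z$ to $r$ over a positive number of copies of $u$.

This path consists of two pieces of plays of a surely safe sensor strategy. By the induction hypothesis, in every loop nested inside $u$ it visits each fragile state at no more than $2D$ boundaries. All exponents in (4) exceed $4Dn$, so the path does not $\frac1{2n}$-linger in those loops. Lemma 4 and the idempotence of $R$ give $R(z,r)$. Thus $\mathcal K'$ satisfies Definition 2. ∎

The *safe prefix* of a play is its longest prefix made of whole rounds with only safe moves.

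**Lemma 9.** *Start a sensor strategy at a vertex in an integer layer of $w$, and fix a loop $u^m$ of $w$. The probability that the safe prefix $\theta$-lingers in this loop is at most $\epsilon$ times the probability that the first unsafe move occurs in it.*

*Proof.* Call a boundary *dense* if the safe prefix is in a fragile state there, and is in the same state at $D$ of the next $k$ boundaries of the loop.

Suppose that the safe prefix visits a fragile state at boundaries $i_1<\dots<i_J$, with $J\ge\theta m$. The differences $i_{j+D}-i_j$ sum to at most $Dm$. So the number of dense boundaries is at least
$$\theta m-D-Dm/k\ge\theta m/4 .$$

Call a history, including its signals, *risky* if it ends at a boundary and extends to a play in which that boundary is dense. By Lemma 8, after a risky history an unsafe move is possible within the next $k$ copies of $u$ in the loop. Its conditional probability is therefore at least $q$.

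Let $\beta$ be the probability that the first unsafe move occurs in the loop. Each such move is counted by at most $k$ boundaries, so the expected number of risky histories along the play is at most $k\beta/q$. By Markov's inequality and (4), the probability of lingering is at most $4k\beta/(\theta mq)\le\epsilon\beta$. ∎

#### 6.1.3 Proof of Lemma 5

We use induction on $e$. A letter has no loop, and for a product we add the bounds for the two factors. Let $e=e_0^\#$ be realized by $u^m$, and let $(R,\varphi)$ be the value of $e_0$.

*Inner loops.* View the play as a sequence of laps of $u$, with safe moves defined by the MECs of $u$. If a lap $2^h\theta$-lingers in a loop, then either its safe prefix or the part after the round of its first unsafe move $2^{h-1}\theta$-lingers there.

Condition on the history before the lap, and let $\beta$ be the probability that the lap contains an unsafe move. Each round belongs to at most $d$ loops, so Lemma 9 bounds the first case by $d\epsilon\beta$. The induction hypothesis bounds the second by $C_{e_0}\epsilon\beta$. Summing over laps with Lemma 6 gives at most $C(d+C_{e_0})\epsilon$.

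*The outer loop.* Suppose that the play does not $2^h\theta$-linger in any inner loop. By Lemma 4, its states at consecutive boundaries are related by $R$. So once it reaches a boundary state $z$ for which $R(z,r)$ fails, it cannot be in $r$ at a later boundary.

Let $r$ be fragile. By (3), any sensor strategy started in $r$ can reach such a state $z$ within $2^n<k$ copies of $u$. This has probability at least $q$.

Select visits to $r$ greedily, at least $k$ boundaries apart. Lingering in $r$ requires at least $\theta m/k$ selected visits, and the event above must fail after each of them except the last. This has probability at most
$$(1-q)^{\theta m/k-1}\le \exp(-3/\epsilon)\le\epsilon .$$
Summing over $r$, we may take $C_e=C(d+C_{e_0})+n$. ∎

### 6.2 Completeness

This direction needs neither leaktightness nor resignation.

**Theorem 6 (Completeness).** *If the knowledge monoid has no witness, then $\underline{val}<1$.*

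*Proof.* The unit is not a witness, so the empty word has error 1. For a nonempty word, take the tree given by Fact 1. The label of a node spanning a factor $u$ has the form $(R,\varphi_u)$. We show that whenever $R(s,t)$ holds, some sensor strategy leads from $s$ to $t$ on $u$ with probability bounded below in terms of the game and the height of the node.

At a leaf, the bound is $\nu^2$. Suppose that $c$ is a bound for the children of a node. At a product node, concatenating their strategies gives $c^3$.

At an iteration node, let the children span $u_1,\dots,u_j$ and have label $(R,\varphi)$. Suppose that $R(s,r)$ and $R(r,t)$, where $r$ is sustainable with family $\mathcal K$. The minimizer reaches $r$ on $u_1$ with probability at least $c$. Assuming that she has done so, she keeps her knowledge in $\mathcal K$ on $u_2\cdots u_{j-1}$. Some state $z$ then has conditional probability at least $1/n$. It satisfies $R(z,r)$, and hence $R(z,t)$. Playing the strategy for $(z,t)$ on $u_j$ gives the bound $c^2/n$.

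The height of the tree is bounded, and its root is not a witness. So the errors of all words have a common positive lower bound. ∎

## Conclusion

When the minimizer observes a leaktight game through a sensor, the maxmin value cannot be approximated, and approaching value 1 can require words of non-elementary length. For leaktight games with resignation, maxmin reachability is nevertheless decidable and is EXPSPACE-complete. The lower bounds apply to the full leaktight class, but the decidability proof uses resignation in Lemma 2. Whether it can be removed remains open.
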